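# MaxGap Bandit with Random Means: Finding the Largest Gap by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MaxGap-bandit problem, $K$ arms are sampled adaptively in order to split them at the largest gap between adjacent means. We determine the optimal sample complexity when the means are drawn from a population. For uniform means the threshold is $K^3/\log^4K$ samples, and we find the exact error exponent at every larger budget. In particular, a slowly vanishing error probability $\delta$ costs $(16\pi+o(1))K^3\log^2(1/\delta)/\log^4K$ samples. For a gap in an unknown smooth density we find the minimax budget up to constants. It can be polynomially smaller than the cost of every algorithm that is correct on all instances, and it can decrease when arms are added. The optimal algorithms detect a shortage of noisy estimates at a resolution that can be much coarser than the gap.

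## 1 Introduction

Suppose that $K$ items have unknown scores, and that each score can be measured repeatedly with noise. Katariya, Tripathy and Nowak [1] proposed to rank such items coarsely by cutting them at the largest gap between adjacent scores. They showed that this does not require sorting. Their algorithms instead refine each arm until confidence intervals prove that it does not border the largest gap.

We show that even this is unnecessary when the scores come from a population. As an illustration, spread $K$ means at random over $[0,1]$, leave a gap of width $\Delta$, and estimate every mean with standard error $\sigma\gg\Delta$. Confidence intervals then cover the gap completely. However, a window of width $\sigma$ holds about $K\sigma\pm\sqrt{K\sigma}$ estimates, and the gap removes about $K\Delta$ of them. The shortage is visible once $\sigma\lesssim K\Delta^2$. This takes about $1/(K\Delta^4)$ samples, compared with $K/\Delta^2$ for resolving every arm to the width of the gap. We turn this calculation into algorithms and prove matching lower bounds for all adaptive strategies.

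### 1.1 Notation and Problem Statement

Arm $i\in[K]$ returns independent $\mathcal N(\mu_i,1)$ samples. Let $g_1\ge g_2\ge\cdots$ be the lengths of the $K-1$ gaps between adjacent means. The largest gap separates an upper cluster $C_1$ from a lower cluster $C_2$. An algorithm with *budget* $n$ takes $T_i$ samples from arm $i$, with $\sum_iT_i\le n$. It errs unless its output $(\widehat C_1,\widehat C_2)$ equals $(C_1,C_2)$.

Under $\mathbb P_p$ the means are i.i.d. with density $p$. Error probabilities include the randomness of the means. We study two models.

**Uniform model.** The means are uniform on $[0,1]$, and we write $\mathbb P$ for their law. Let $e^*(K,n)$ be the least error probability with budget $n$. Let $n^*(K,\delta)$ be the least budget for which $e^*\le\delta$.

**Planted model.** Fix $\beta>0$ and put $r=\lfloor\beta\rfloor+1$. The class $\mathcal P(\beta,\Delta)$ consists of the densities $p=f\mathbf 1_{[0,1]\setminus I}$, where $I\subset[\frac14,\frac34]$ is an interval of length at least $\Delta$ and $f$ satisfies the Hölder–Zygmund condition
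$$
\tfrac12\le f\le2,\qquad\Big|\sum_{\nu=0}^r(-1)^\nu\tbinom r\nu f(y+\nu t)\Big|\le t^\beta\quad(y\in\mathbb R,\ t>0).\tag1
$$
Both $f$ and $I$ are unknown. Let $n^*_\beta(K,\Delta,\delta)$ be the least budget with which one algorithm has error at most $\delta$ under every $p\in\mathcal P(\beta,\Delta)$.

Throughout, $L=\log K$. Constants $c,C>0$ may depend on $\beta$ and may change from line to line. An event is *negligible* if its probability is at most $e^{-cL^2}$ for large $K$. We write $\xi$ for a standard normal variable, $\Phi$ for its distribution function, and $\varphi_\sigma$ for the density of $\sigma\xi$.

Given $\Delta$, let $I_x=[x-\Delta,x]$. Let $p_x$ be the uniform density on $[0,1]\setminus I_x$, and put $\mathbb P_x=\mathbb P_{p_x}$. Define
$$
\kappa_\sigma(y)=\Pr(y+\sigma\xi\in[-\Delta,0]),\qquad\psi(v)=-\log(1-v)-v,
$$
$$
G(u)=\int_{\mathbb R}\psi\big(\Phi(\sqrt u\,(t+1))-\Phi(\sqrt u\,t)\big)\,dt .
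$$
Then $\int\psi(\kappa_\sigma)=\Delta G(\Delta^2/\sigma^2)$. Let $\Gamma$ be the least concave majorant of $G$. Both functions are asymptotic to $\sqrt u/(4\sqrt\pi)$ as $u\to0$ (Appendix A).

### 1.2 Comparison to Certifying and Non-Adaptive Algorithms

Call an algorithm *$\delta$-correct* if it stops and errs with probability at most $\delta$ on every instance with a unique largest gap. This is the setting of [1]. Such an algorithm must certify that no larger gap exists anywhere.

**Proposition 1.**

(a) On every instance with a unique largest gap, every $\delta$-correct algorithm takes at least $(\max_i\mu_i-\min_i\mu_i-6g_1)\,g_1^{-3}\log\frac1{2.4\delta}$ samples in expectation.

(b) A non-adaptive algorithm has error at least $c\min\{1,\sqrt{K^3/n}\}$ in the uniform model, for large $K$. In the planted model, under the assumptions of Theorem 2, it needs budget at least $cK\Delta^{-2}\log(K\Delta/\delta)$.

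The table compares these costs with ours for a small fixed $\delta$. It uses $g_1\approx L/K$ in the uniform model and omits logarithms in the last column.

| | Uniform model | Planted gap of width $K^{-2/3}$, $\beta\ge1$ |
|---|---|---|
| Non-adaptive sampling | $\Omega(K^3)$ | $\Omega(K^{7/3})$ |
| Value of the bound in [1] | $\Omega(K^3/L)$ | $\Omega(K^{7/3})$ |
| Any $\delta$-correct algorithm | $\Omega(K^3/L^3)$ | $\Omega(K^2)$ |
| Optimal budget (this paper) | $\Theta(K^3/L^4)$ | $\Theta(K^{5/3})$ |

The third row applies even to an algorithm tuned to the instance. Our guarantee is weaker than $\delta$-correctness because it averages over the means. The last two rows measure the cost of that difference.

### 1.3 Summary of Main Results and Paper Organization

We design two counting procedures (Section 3) and state their guarantees (Section 4). Our first main result is the optimal error curve of the uniform model, with the exact constant in the exponent. Our second is the minimax budget of the planted model, up to constants, jointly in $K$, $\Delta$ and $\delta$. Both appear in Section 5. The lower bounds rest on an inequality for the information that adaptive sampling gathers about a gap at an unknown position (Section 6). Full proofs are in the appendices.

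## 2 Related Work

The bound in [1] is $O(\sum_a\gamma_a^{-2}\log(K/\delta\gamma_a))$, with hardness parameters $\gamma_a\le g_1/2$. It is accompanied by a lower bound for a four-arm family. Chandran, Reddy and Bhashyam [2, 3] study single-linkage bandit clustering, which contains MaxGap, and obtain asymptotically optimal algorithms as $\delta\to0$ on a fixed instance. Proposition 1(a) limits every algorithm in these settings.

Bayesian best-arm identification also averages over the means [4, 5, 6]. Near-ties are known to dominate its error at large budgets, and the second term in Theorem 1 is the same effect. The first term comes from counting many arms together. Katz-Samuels and Jamieson [7] separate finding an answer from verifying it in good-arm identification. Their saving comes from the presence of many acceptable answers, whereas here the answer is unique.

Wang et al. [8] estimate quantiles and other functionals of a population of arms, and Gong and Sellke [9] find good arms in one. Neither paper treats gaps.

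We use several known ideas. Discarding most locations with a weak test and then refining the rest is the idea of distilled sensing and sequential thresholding [10, 11]. Resampling only the arms near a threshold appears in [8] and in nested simulation [12]. The logarithmic cost of classifying many noisy items exactly goes back to [13].

## 3 MaxGap Counting Algorithms

Both procedures eliminate positions on the line. A *cell* of size $b$, where $b$ is a power of two, is an interval $(y-b,y]$ with $y\in b\mathbb Z$.

### 3.1 One-Round Algorithm: Screen

Up to boundary effects and a small truncation, Screen is the likelihood-ratio test of $\mathbb P_x$ against $\mathbb P$, performed for all $x$ at once.

> **Algorithm 1: Screen**$(\Delta,\ell,T_1,\dots,T_K)$
> 1. Sample arm $i$ exactly $T_i$ times. Let $X_i$ be the average and put $\sigma_i=T_i^{-1/2}$.
> 2. Put $w_i=(-\log(1-\kappa_{\sigma_i})-K^{-3})_+$ and $S(x)=\sum_iw_i(X_i-x)$.
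> 3. Flag $x\in(0,1]$ if $S(x)\le S_0:=\ell-K\log(1-\Delta)$.

### 3.2 Elimination Algorithm: Zoom

Zoom uses the first $k$ arms and the cell sizes $b_j=2^{-j}b_0$ for $0\le j\le J$, where $b_J\in[\Delta,2\Delta)$. Let $Y_{ij}$ be the average of $n_j=4(j+1)b_j^{-2}$ fresh samples of arm $i$. We regard the whole array $(Y_{ij})$ as generated in advance, and the algorithm pays only for the entries it reads.

Put $s=r+4$. For a level-$j$ cell $Q=(y-b_j,y]$, define
$$
N_j(y)=\#\{i\le k:\ |Y_{il}-y|\le3b_l\text{ for all }l\le j\},\qquad
D(Q)=\sum_{\nu=0}^r(-1)^\nu\tbinom r\nu N_j(y+\nu sb_j).
$$
The cell *passes* if $D(Q)\le-k\Delta/20$. The finite difference cancels the unknown smooth background. Each count involves an arm's whole history, so dropping arms does not bias it.

> **Algorithm 2: Zoom**$(\Delta,k,b_0,j_*,\mathcal Q)$
> 1. The level-$0$ cells in the family $\mathcal Q$ are alive. Read $Y_{i0}$ for all $i\le k$.
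> 2. For $j=0,\dots,J$:
>    - If $j\ge j_*$, discard the live cells that do not pass.
>    - If $j<J$, read $Y_{i,j+1}$ whenever $Y_{ij}$ was read and lies within $(rs+3)b_j$ of a live cell. Then replace each live cell by its two halves.
> 3. Return the live cells.

Every required $D(Q)$ can be computed. Indeed, $y'=y+\nu sb_j$ lies within $rsb_l$ of the level-$l$ ancestor of $Q$. Hence $Y_{i,l+1}$ is read whenever arm $i$ has met the conditions for $y'$ through level $l$.

In the uniform model we run Screen, follow it with Zoom if needed, and examine the few remaining positions with confidence intervals. In the planted model we run Zoom and then classify the arms around the position it returns. Appendix C specifies the parameters and these final steps.

## 4 Tests for Gaps

The first lemma shows that $T$ samples of one arm contribute $\Delta G(T\Delta^2)$ to the error exponent at every position.

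**Lemma 1.** Let $K\to\infty$ with $\Delta\sim L/K$, $\ell\to\infty$ and $\ell=O(L)$. Let $\sigma\in[\Delta,L^2/K]$ be a power of two with $\sigma_i\asymp\sigma$ uniformly in $i$. Suppose that, for a fixed $\varepsilon\in(0,1)$,
$$H:=\sum_i\Delta G(T_i\Delta^2)\ge(1+\varepsilon)\ell .$$

(a) For every $x\in[\Delta,1]$, $\ \mathbb P_x(x\text{ is not flagged})\le e^{-\ell}$.

(b) Under $\mathbb P$, outside a negligible event, the cells of size $\sigma$ that contain a flagged point have total length at most $e^{-c\ell}$. Here $c$ depends on $\varepsilon$ and on the constants implicit in the hypotheses.

**Lemma 2.** There are constants $c_1,B_1$, depending only on $\beta$, with the following property. Let $p=f\mathbf 1_{[0,1]\setminus I}$ be a density with $f$ as in (1). Here $I\subset[0,1]$ is either empty or an interval of length at least $\Delta$ with right endpoint $z$. Let $\Delta\le b_0\le c_1\Delta^{1/(1+\beta)}$ and $d_j=B_1(J-j+1)b_j$. Consider only cells inside $[d_0,1-d_0]$. Call a level-$j$ cell *far* if $I$ is empty or at distance at least $d_j$ from it. Then under $\mathbb P_p$:

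(a) The level-$j$ cell containing $z$ fails with probability at most $\exp(-ck\Delta^2/b_j)$. Any given far cell passes with at most the same probability.

(b) Suppose $k\Delta\ge\frac12\log(1/\Delta)$ and $v:=k\Delta^2/b_{j_*}\ge1$. With probability at least $1-Ce^{-cv}$, simultaneously for all $\mathcal Q$, Zoom takes at most
$$
\frac{Ck}{b_0^2}\Big(1+8^{j_*}\big(|\mathcal Q|+e^{-cv}\big)\Big)+\frac{Ck(J+1)}\Delta
$$
samples, where $|\mathcal Q|$ is the total length of the starting cells.

## 5 Analysis

We state the two main results and then discuss them.

**Theorem 1 (uniform model).** Let $K\to\infty$ and $n=n(K)$.

(a) If $nL^4/K^3\to0$, then $e^*(K,n)\to1$.

(b) If $nL^4/K^3\to\infty$, then
$$
\log\frac1{e^*(K,n)}=(1+o(1))\,\min\Big\{L\,\Gamma\Big(\frac{nL^2}{K^3}\Big),\ \frac12\log\frac n{K^2}\Big\}.
$$

Applying the theorem to budgets on either side of the values below gives the following.

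**Corollary 1.** As $K\to\infty$,
$$
n^*(K,\delta)=\begin{cases}
\Theta(K^3/L^4)&\text{if }\delta\in(0,1)\text{ is fixed},\\
(16\pi+o(1))\,K^3\log^2(1/\delta)/L^4&\text{if }\delta\to0\text{ and }\log(1/\delta)=o(L),\\
(\Gamma^{-1}(a)+o(1))\,K^3/L^2&\text{if }\delta=K^{-a},\ 0<a<\frac12,\\
K^{2+2a+o(1)}&\text{if }\delta=K^{-a},\ a\ge\frac12.
\end{cases}
$$

**Theorem 2 (planted model).** For every $\beta>0$ there are $\Delta_0,B_0>0$ such that, whenever $\Delta\le\Delta_0$, $\delta\le1/100$ and $K\Delta\ge B_0\log(K/\delta)$,
$$
n^*_\beta(K,\Delta,\delta)\asymp\frac{K\log(K\Delta/\delta)}\Delta+\frac{\log^2(1/\delta)}{K\Delta^4}+\frac{\log(1/\delta)}{\Delta^{2+1/(1+\beta)}}.
$$
The implied constants depend only on $\beta$.

The condition on $K\Delta$ ensures that the planted gap is the largest one with high probability. The first term is the cost of classifying the arms once the gap is located. The second is the cost of seeing the shortage above the counting noise. The third arises because a smooth bump can conceal the gap at resolutions coarser than $\Delta^{1/(1+\beta)}$.

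The confidence enters through $\log^2(1/\delta)$ for the following reason. There are only $K$ means to count, and at coarse resolution the information from each grows like $\sqrt{T_i}$.

For the same reason, more arms can make the problem cheaper, even though every arm must be classified. Fix $\delta$ and $\beta\ge1$, and ignore logarithms. As $K$ grows from $\Delta^{-1}$ to $\Delta^{-3/2}$, the optimal total budget falls from $\Delta^{-3}$ to $\Delta^{-5/2}$.

## 6 Minimax Lower Bound

Fix an algorithm with budget $n$. Its *transcript* consists of its internal randomness and its observations. Let $\mathrm{KL}(p)$ denote the divergence $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_p)$ between the two laws of the transcript.

**Lemma 3.** For $0<\eta\le1/8$ and $\Delta\le\eta/8$,
$$
\int_{2\eta}^{1-2\eta}\mathrm{KL}(p_x)\,dx\le K\Delta\,\Gamma(n\Delta^2/K)+C_\eta K\Delta^2 .
$$

*Proof outline.* Given the transcript, the means are independent truncated Gaussians. The divergence is at most the expected sum of $\psi$ applied to their posterior masses in $I_x$. Integrating over $x$ removes the dependence on where each posterior is centered. Only its width $T_i^{-1/2}$ remains. Thus adaptivity can move information between positions but cannot increase the total.

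**Lemma 4.** For large $K$, $\ e^*(K,n)\ge c\min\{1,K/\sqrt n\}$.

Lemma 4 reflects near-ties between the two largest gaps. To deduce the sharp constant in Theorem 1 from Lemma 3, we use a coupling that plants one gap without creating any other large gap. Appendix D gives the details.

## 7 Conclusion

When the means come from a population, the largest gap can be found much sooner than it can be certified, and counting is an optimal way to find it. Theorem 1 uses the uniform prior. Theorem 2 allows an unknown density but uses $\beta$ and a lower bound on the width of the gap. We leave open the exact constants for other densities and the cost of adapting to $\beta$.

## A Details for Section 1

### A.1 The functions $G$ and $\Gamma$

Since $\kappa_\sigma=\mathbf 1_{[-\Delta,0]}*\varphi_\sigma$, Young's inequality gives
$$
\int\kappa_\sigma=\Delta,\qquad\int\kappa_\sigma^2\le\frac{\Delta^2}{2\sqrt\pi\,\sigma},\qquad\int(\kappa_\sigma')^2\le\frac{C\Delta^2}{\sigma^3}.\tag2
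$$
The second bound is asymptotically an equality as $\sigma/\Delta\to\infty$. We claim that
$$
\frac u{64}-1\le G(u)\le\frac{\sqrt u}{4\sqrt\pi}+Cu,\qquad G(u)\sim\frac{\sqrt u}{4\sqrt\pi}\quad(u\to0).\tag3
$$

Take $\Delta=1$ and $\sigma=u^{-1/2}$. For $u\le1$ we have $\kappa_\sigma\le\sqrt{u/2\pi}<\frac12$. The upper bound and the asymptotics then follow from (2) and from $v^2/2\le\psi(v)\le v^2/2+v^3$ on $[0,\frac12]$.

For $u\ge1$ we have $1-\kappa_\sigma\ge\Phi(-\sqrt u/2)\ge e^{-Cu}$ on $[-1,0]$. Elsewhere $\kappa_\sigma\le\frac12$, so $\psi(\kappa_\sigma)\le\kappa_\sigma$. This gives the upper bound. The lower bound holds because $1-\kappa_\sigma\le e^{-u/32}$ on $[-\frac34,-\frac14]$.

The upper bound in (3) is concave, so $\Gamma$ also satisfies (3). Being concave and unbounded with $\Gamma(0)=0$, it is strictly increasing, and $\Gamma(\theta u)\ge\theta\Gamma(u)$ for $\theta\in[0,1]$.

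### A.2 Uniform spacings

Under $\mathbb P$ the means cut $[0,1]$ into $K+1$ *spacings*, of which the inner $K-1$ are the gaps. We use two classical representations [14].

First, the spacings are distributed as $(E_0,\dots,E_K)/\Sigma$, where the $E_j$ are independent standard exponentials and $\Sigma$ is their sum. Outside a negligible event, $|\Sigma-K|\le K^{2/3}$.

Second, order $E_1,\dots,E_{K-1}$ decreasingly and put $E_{(K)}=0$. Then $Z_j=j(E_{(j)}-E_{(j+1)})$ are independent standard exponentials, with the same sum as $E_1,\dots,E_{K-1}$.

For large $K$ these give the following facts.

- **(S1)** Some spacing is at least $(L+t)/K$ with probability at most $(K+1)e^{-L-t}\le2e^{-t}$.
- **(S2)** For $0\le t\le L$, the probability that $g_1<(L-t)/K$ is at most $\exp(-e^{t-2})$ plus a negligible term. Indeed, when $\Sigma\le K+K^{2/3}$, this event forces $E_1,\dots,E_{K-1}<L-t+1$.
- **(S3)** $\mathbb P(g_1-g_2\le\eta)\le K\eta$, because $Z_1/\Sigma$ has the $\mathrm{Beta}(1,K)$ law.
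- **(S4)** Outside a negligible event, at most $L^4$ gaps exceed $(L-3\log L)/K$, and every interval of length $L^4/K$ contains at most $4L^4$ means. Both are binomial Chernoff bounds. For the first, count the $E_j$ above $L-3\log L-1$.

### A.3 Proof of Proposition 1

For a $\delta$-correct algorithm and instances $\mu,\mu'$ with different answers, Lemma 1 of [15] gives
$$\sum_i\mathbb E_\mu[T_i](\mu_i-\mu_i')^2/2\ge\log\tfrac1{2.4\delta}.$$

The convex hulls of the two clusters together contain at least $(\max_i\mu_i-\min_i\mu_i)/(2g_1)-3$ disjoint open windows of length $2g_1$. Fix one, and move each mean inside it to the nearer endpoint. No mean moves by more than $g_1$. The unique largest gap now contains the window and splits an original cluster. So the arms in the window receive at least $2g_1^{-2}\log\frac1{2.4\delta}$ samples in expectation. Summing over the windows proves (a).

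Part (b) is proved in D.2 and D.4.

## B Details for Section 4: Tests for Gaps

### B.1 Proof of Lemma 1

Write $\kappa_i=\kappa_{\sigma_i}$. Under $\mathbb P$ the $X_i$ are independent with densities $q_i(y)=\Pr(y+\sigma_i\xi\in[0,1])\le1$.

(a) Under $\mathbb P_x$ the density of $X_i$ is
$$\frac{q_i(y)-\kappa_i(y-x)}{1-\Delta}\le\frac{q_i(y)\,(1-\kappa_i(y-x))}{1-\Delta}.$$
Hence $\mathbb E_xe^{S(x)}\le(1-\Delta)^{-K}$, and Markov's inequality applies.

(b) Since $\sigma_i\ge c\Delta$, the function $\kappa_i$ is bounded away from $1$. Therefore $w_i\le C\kappa_i$ and $|w_i'|\le C|\kappa_i'|$. Also $H\asymp K\Delta^2/\sigma=O(L)$. Each $w_i$ is bounded, Lipschitz, unimodal and supported in $[-\sigma L,\sigma L]$.

Let $x\in[K^{-1/2},1-K^{-1/2}]$. Then $q_i\ge1-K^{-3}$ on the support of $w_i(\cdot-x)$. The truncation lowers $\int-\log(1-\kappa_i)=\Delta+\Delta G(T_i\Delta^2)$ by at most $3K^{-3}$. With (2) we obtain
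$$
\mathbb ES(x)\ge K\Delta+H-o(1)\ge S_0+\varepsilon H/3,\qquad\sum_i\mathbb E\,w_i(X_i-x)^2\le CH .
$$
For $w\ge0$ and $\theta>0$ we have $\mathbb Ee^{-\theta w}\le\exp(-\theta\mathbb Ew+\theta^2\mathbb Ew^2/2)$. So, for a small constant $\theta$,
$$\mathbb E\,e^{2\theta(S_0-S(x))}\le e^{-2cH}.$$
Since $\int w_i'=0$ and $\int|w_i'|\le C$, we have $|\mathbb Ew_i'(X_i-x)|\le CK^{-3}$. Independence and (2) then give $\mathbb ES'(x)^2\le CH/\sigma^2$.

Let $Q$ be a cell of size $\sigma$ in this range, with right endpoint $y$. Then
$$
\sup_Qe^{\theta(S_0-S)}\le e^{\theta(S_0-S(y))}+\theta\int_Qe^{\theta(S_0-S)}|S'| .
$$
By Cauchy–Schwarz the expectation is at most $(1+C\sqrt H)e^{-cH}$. This bounds the probability that $Q$ contains a flagged point.

Changing one $X_i$ changes the status of $O(L)$ cells. By McDiarmid's inequality, the number of cells with a flagged point exceeds its mean by $K^{2/3}$ only with negligible probability. Otherwise their total length is at most
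$$(1+C\sqrt H)e^{-cH}+3K^{-1/2}+\sigma K^{2/3}\le e^{-c'\ell}.\qquad\blacksquare$$

### B.2 Proof of Lemma 2

(a) Fix $j$ and write $b=b_j$. Define
$$
\omega(t)=\prod_{l\le j}\Pr\big(|t+\xi/\sqrt{n_l}|\le3b_l\big),\qquad V(t)=\sum_{\nu=0}^r(-1)^\nu\tbinom r\nu\omega(t-\nu sb).
$$
The function $\omega$ is even and log-concave. Gaussian tail bounds give
$$
\omega(t)\ge1-\sum_{l\ge0}2e^{-2(l+1)}\ge\tfrac12\quad(|t|\le2b),\qquad\omega(t)\le e^{-2(|t|/b-3)^2}\quad(|t|\ge3b).
$$
In particular $\int\omega\le8b$. For a cell $Q$ with right endpoint $y$,
$$
\frac{\mathbb ED(Q)}k=\Big(\int_{\mathbb R}-\int_{\mathbb R\setminus[0,1]}-\int_I\Big)f(\mu)V(\mu-y)\,d\mu .
$$

By (1), the first integral is at most $8b(sb)^\beta\le\Delta/100$ in absolute value if $c_1$ is small. Since $b<2^{J-j+1}\Delta$, the tail bound gives $2\int_{|t|\ge d_j}|V|\le\Delta/100$ if $B_1$ is large. Also $d_j\le d_0$. Thus $|\mathbb ED(Q)|\le k\Delta/50$ for a far cell.

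Now let $z\in Q$. For $t\le0$ and $\nu\ge1$, log-concavity gives
$$\frac{\omega(t-\nu sb)}{\omega(t)}\le\frac{\omega(sb)}{\omega(0)}\le2^{-r-1}.$$
Hence $V\ge\omega/2$ on $(-\infty,0]$, which contains $I-y$. On $[z-\Delta,z]\subset[y-2b,y]$ the integrand is at least $1/8$. Therefore
$$\mathbb ED(Q)\le k\Delta\big(\tfrac1{50}-\tfrac18\big)\le-k\Delta/10.$$

Finally, $D(Q)$ is a sum of $k$ i.i.d. terms, each bounded by $2^r$ and nonzero with probability at most $Cb$. Since $b\ge\Delta$, Bernstein's inequality proves (a).

(b) Each $Y_{ij}$ has density at most $2$. No mean lies in $I$, so $Y_{ij}$ is within distance $d$ of $I$ with probability at most $4(d+b_j)$. By Chernoff's bound with $C$ large, each of the following statements fails with probability at most $e^{-4k\Delta}$:

- For a given level-$j$ cell, at most $Ckb_j$ of the $Y_{ij}$ lie within $(rs+3)b_j$ of it.
- For a given $j$, at most $Ckd_j$ of the $Y_{ij}$ lie within $d_j+(rs+4)b_j$ of $I$.

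There are at most $C/\Delta\le Ce^{2k\Delta}$ such statements, and $v\le k\Delta$. We may therefore assume that all of them hold.

Level $0$ costs $4k/b_0^2$, and $n_{j+1}\le32\cdot8^j/b_0^2$. We charge each later read to a live cell that causes it.

- Cells at levels $j<j_*$ cost at most $Ck8^{j_*}|\mathcal Q|/b_0^2$ in total.
- Cells that are not far cost at most $\sum_{j<J}Ckd_jn_{j+1}\le Ck(J+1)/\Delta$.
- Far cells at levels $j\ge j_*$ cost at most $Ckb_0^{-2}\sum_{j\ge j_*}8^jF_j$, where $F_j$ is the total length of all far level-$j$ cells that pass.

By (a), $\mathbb EF_j\le\exp(-c2^{j-j_*}v)$. So the last sum has expectation at most $C8^{j_*}e^{-cv}$. Markov's inequality, with $c$ halved, completes the proof. None of these events depends on $\mathcal Q$. $\blacksquare$

## C Details for Section 5: Upper Bounds

An algorithm that would exceed its budget stops, and we count this as an error.

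### C.1 Upper bound in Theorem 1

Put $u=nL^2/K^3$, and let $\Lambda$ be the minimum in part (b). Then $\Lambda\to\infty$. By passing to subsequences, we may assume that $u$ and $(\log n)/L$ converge, possibly to infinity.

Suppose first that $(\log n)/L\to\infty$. Sample all arms equally and cut at the largest empirical gap. With probability $1-O(1/n)$, all estimates are accurate to $\eta=\sqrt{2K/n}\,\log n$. The output is then correct if $g_1-g_2>4\eta$. By (S3), the error is at most $n^{-1/2+o(1)}$, as required.

From now on $\Lambda=O(L)$. Fix $\varepsilon\in(0,1/10)$ and put
$$\ell=(1-4\varepsilon)\Lambda,\qquad\Delta=(L-2\log\ell)/K .$$
We construct an algorithm with error at most $C\ell^2e^{-\ell}$. Letting $\varepsilon\to0$ then proves the bound.

**Step 1: Screen.** We choose the $T_i$ so that $\sum_iT_i\le(1-\varepsilon)n$ and $H\ge(1-3\varepsilon)\Lambda\ge(1+\varepsilon)\ell$.

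If $u\to0$, take $T_i=\lfloor(1-\varepsilon)n/K\rfloor$ and $\sigma\in(\sigma_i/2,\sigma_i]$. By (3), $H\sim\sqrt{1-\varepsilon}\,\Lambda$ and $\sigma\asymp L^2/(K\ell)$.

If $u\to u_0\in(0,\infty]$, then $\ell\asymp L$. Since $\Gamma$ is concave and unbounded, some finite $u_1<(1-\varepsilon)u_0$ satisfies $\Gamma(u_1)>(1-3\varepsilon)\limsup\Lambda/L$. Write $u_1=\theta u'+(1-\theta)u''$ with $u',u''>0$, so that $\theta G(u')+(1-\theta)G(u'')$ exceeds the same bound. Give $\lfloor u'/\Delta^2\rfloor$ samples to each of $\lfloor\theta K\rfloor$ arms, and $\lfloor u''/\Delta^2\rfloor$ to each of the others. Take $\sigma\in[\Delta,2\Delta)$.

Lemma 1 applies in both cases.

**Step 2: a candidate region.** We construct $\mathcal R\subset[0,1]$ with two properties.

- **(R1)** $\mathbb P_x(x\notin\mathcal R)\le2e^{-\ell}$ for every $x\in[\Delta,1]$, when the construction runs without a budget limit.
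- **(R2)** With $\mathbb P$-probability $1-O(e^{-\ell})$, the construction takes $o(n)$ further samples, and $\mathcal R$ is covered by $K/L^{12}$ intervals of length $L^2/K$.

If $\ell\ge(\log L)^2$, let $\mathcal R$ be the union of the cells of size $\sigma$ that contain a flagged point. Both properties follow from Lemma 1, since $e^{-c\ell}/\sigma\le K/L^{12}$.

If $\ell<(\log L)^2$, we are in the case $u\to0$, so $K/\sigma^2\asymp n$. Run Zoom on fresh samples with
$$\beta=1,\qquad k=K,\qquad b_0\in[\ell\sigma,2\ell\sigma),\qquad b_{j_*}\in[\sigma/\ell,2\sigma/\ell).$$
Start from the level-$0$ cells inside $[K^{-1/2},1-K^{-1/2}]$ that contain a flagged point. Let $\mathcal R$ consist of the returned cells and the two end intervals of length $2K^{-1/2}$.

Here $b_0\asymp L^2/K$, $b_{j_*}\gg\Delta$ and $d_0\ll K^{-1/2}$. So Lemma 2 applies under both $\mathbb P$ and $\mathbb P_x$, with $v\asymp\ell^2$ and $8^{j_*}\le8\ell^6$. Lemmas 1(a) and 2(a) give (R1).

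By Lemma 1(b), $|\mathcal Q|\le2\ell e^{-c\ell}$. Lemma 2(b) then bounds the cost by $O(n/\ell^2+K^2)=o(n)$. By Lemma 2(a), the expected number of level-$J$ cells that pass under $\mathbb P$ is at most $K^{1-c}$. Markov's inequality gives (R2), since $K^{-c/2}\le e^{-\ell}$.

**Step 3: the largest gap meets $\mathcal R$.** By (S2), $g_1\ge\Delta+1/K$ except with probability $O(e^{-\ell})$. Suppose such a gap misses $\mathcal R$. Then the set of $x$ for which $I_x$ contains no mean and $x\notin\mathcal R$ has measure at least $1/K$.

The event that $I_x$ contains no mean has probability $(1-\Delta)^K\le\ell^2/K$, and conditioning on it turns $\mathbb P$ into $\mathbb P_x$. By (R1), the expected measure of the set is at most $2\ell^2e^{-\ell}/K$. So a miss has probability at most $2\ell^2e^{-\ell}$.

**Step 4: three rounds of confidence intervals.** Whenever an arm receives $T$ fresh samples, replace its interval by their average $\pm L^{3/2}/\sqrt T$. Outside a negligible event, all these intervals contain their means, $g_1\le L^4/K$, and (S4) holds.

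A *vacancy* is a bounded component of the complement of the union of the current intervals. Each vacancy lies in a gap, and each gap contains at most one vacancy.

1. Sample every arm to radius at most $L^4/K$. This costs $O(K^3/L^5)=o(n)$.
2. Sample to radius at most $1/K$ each arm whose estimate is within $2L^4/K$ of $\mathcal R$. By (R2) and (S4) there are $O(K/L^8)$ such arms. The cost is again $O(K^3/L^5)$.
3. Call a vacancy *long* if its length is at least $\Delta-4/K$. Divide $\lfloor\varepsilon n/2\rfloor$ samples equally among the arms whose intervals are within $2/K$ of a long vacancy. By (S4) there are at most $L^4$ long vacancies and $O(L^8)$ such arms. Their new radius is at most $\eta=L^6/\sqrt n$.

Return the split at the longest vacancy.

Let $(a,b)$ be the largest gap, and suppose it meets $\mathcal R$. Every first-round interval that meets $(a,b)$ is refined in round 2. After that round, $(a+2/K,b-2/K)$ lies in a long vacancy. So every interval that still meets $(a,b)$ is refined in round 3, after which $(a+2\eta,b-2\eta)$ lies in a vacancy.

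The output is therefore correct if $g_1-g_2>4\eta$. By (S3) this fails with probability at most $4KL^6/\sqrt n\le e^{-\ell}$. The total cost is at most $(1-\varepsilon/2)n+o(n)\le n$. $\blacksquare$

### C.2 Upper bound in Theorem 2

Put $\ell=\log(1/\delta)$. For every $p\in\mathcal P(\beta,\Delta)$, except with probability $C\Delta^{-1}e^{-K\Delta/40}\le\delta/10$,
$$
\text{every interval of length }\Delta/10\text{ in }[0,1]\setminus I\text{ contains a mean.}\tag4
$$
On this event the largest gap is the one containing $I$.

**Locating the gap.** Let $B_2$ be a large constant. Let $b_0$ be the largest power of two not exceeding
$$\min\{c_1\Delta^{1/(1+\beta)},\ K\Delta^2/(B_2\ell)\},$$
and put $k=\lceil B_2\ell b_0/\Delta^2\rceil\le K$. Run Zoom with $j_*=0$, starting from the cells that meet $[\frac14,\frac34]$.

For $\Delta_0$ small and $B_0$ large, we have $b_0\ge\Delta$ and $d_0+b_0\le\frac14$. Moreover
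$$k\Delta\ge\tfrac12\min\{c_1B_2\ell\Delta^{-\beta/(1+\beta)},\ K\Delta\}$$
exceeds any prescribed multiple of $\log(1/(\Delta\delta))$. Also $v\ge B_2\ell$ and $J\le\log_2(K\Delta)$.

By Lemma 2, with probability at least $1-\delta/2$, the cell containing $z$ is returned, no far cell is returned, and the cost is at most
$$
\frac{C\ell}{\Delta^2b_0}+\frac{CK\log(K\Delta)}\Delta .
$$
This is within the claimed bound. Let $y$ be the right endpoint of the rightmost returned cell. Then $z\le y\le z+B\Delta$, where $B=2B_1+2$.

**Classifying the arms.** Put $M=20(B+2)+1$, and make all arms active. Run through the scales $a=1,\frac12,\frac14,\dots$, ending with the one in $(\Delta/20,\Delta/10]$. At scale $a$, estimate each active arm from $\lceil Ca^{-2}\log(Ka/\delta)\rceil$ fresh samples. Deactivate the arm if this estimate is farther than $Ma$ from $y$.

As long as each earlier estimate was accurate to its scale, the means of the arms active at scale $a$ are within $O(a)$ of $z$. By Chernoff's bound there are $O(Ka)$ such means at every scale, except with probability $\delta/10$. On that event, for $C$ large, the first inaccurate estimate occurs at scale $a$ with probability at most $\delta/(20Ka)$. These probabilities sum to at most $\delta/10$. The cost is
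$$\sum_aO\big(Ka^{-1}\log(Ka/\delta)\big)=O\big(K\Delta^{-1}\log(K\Delta/\delta)\big).$$

At the end, every active arm is accurate to $\Delta/10$. Every other arm has its mean and its last estimate on the same side of $y$, both farther than $(B+2)\Delta$ from $y$.

Choose $\theta\in[y-(B+1)\Delta,y]$ with no last estimate within $0.3\Delta$, and split the estimates at $\theta$. The point $z-\Delta/2$ qualifies. Any qualifying $\theta$ is at least $0.2\Delta$ from every mean, so $\theta\in I$ by (4). Each estimate is on the same side of $\theta$ as its mean. The output is therefore correct. $\blacksquare$

## D Details for Section 6: Lower Bounds

The likelihood of a transcript factors over the arms. Hence, under $\mathbb P$ and given the transcript, the means are independent with densities
$$
\rho_i(y)=\varphi_{\sigma_i}(y-X_i)\mathbf 1_{[0,1]}(y)/q_i .
$$
Here $X_i$ is the sample average, $\sigma_i=T_i^{-1/2}$, and $q_i$ is the normalizing constant. If $T_i=0$, then $\rho_i$ is uniform. If $X_i\in[0,1]$, then $q_i\ge\Phi(1)-\frac12>\frac13$.

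Let $p$ be a bounded density on $[0,1]$. The likelihood ratio of the transcript under $\mathbb P_p$ relative to $\mathbb P$ is $W_p=\prod_i\int p\rho_i$. Under $\mathbb P_p$ the means are conditionally independent, with densities proportional to $p\rho_i$. The variables $\zeta_i=1-\int p\rho_i$ have mean zero under $\mathbb P$, so
$$
\mathrm{KL}(p)=\mathbb E[-\log W_p]=\sum_i\mathbb E\,\psi(\zeta_i).\tag5
$$

For any probability measures $P,Q$ and any event $\mathcal B$, data processing gives
$$
P(\mathcal B)\log\frac1{Q(\mathcal B)}\le\mathrm{KL}(P\|Q)+\log2.\tag6
$$
We write $\widehat F=|\widehat C_2|/K$.

### D.1 Proof of Lemma 3

For $p=p_x$ we have $-\log(1-\zeta_i)\le-\log(1-\rho_i(I_x))-\Delta$. Also $\mathbb E\rho_i(I_x)=\Delta$. Thus $\mathrm{KL}(p_x)\le\sum_i\mathbb E\psi(\rho_i(I_x))$. We drop the index $i$ and show that, for every transcript,
$$
\int_{2\eta}^{1-2\eta}\psi(\rho(I_x))\,dx\le\Delta G(T\Delta^2)+C_\eta\Delta^2.\tag7
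$$

Suppose $T=0$ or $X\notin[\eta/2,1-\eta/2]$. Monotonicity of $\rho$ gives $\rho\le2/\eta$ on $[\eta,1-\eta]$. So the integrand is at most $4\Delta^2/\eta^2$.

Otherwise $\rho(I_x)=\kappa/q$, where $\kappa=\kappa_\sigma(X-x)$, and $1-q\le e^{-\eta^2/(8\sigma^2)}$. At least one of the two intervals $X\pm[\eta/8,\eta/4]$ lies in $[0,1]\setminus I_x$. Hence $q-\kappa\ge c_\eta e^{-\eta^2/(32\sigma^2)}$. By convexity of $\psi$,
$$
\psi(\kappa/q)-\psi(\kappa)\le\frac{\kappa^2(1-q)}{q(q-\kappa)}\le C_\eta\sigma\kappa^2 .
$$
Integrating and using (2) proves (7).

Finally, $\sum_iG(T_i\Delta^2)\le K\Gamma(n\Delta^2/K)$ because $\Gamma$ is concave and increasing. $\blacksquare$

### D.2 Proof of Lemma 4

For $\eta\le1/K$ let $\mathcal B=\{g_1-g_2<\eta,\ g_2-g_3>2\eta\}$. In the notation of A.2, this event occurs if $Z_1<K\eta/2$, $8<Z_2<9$ and $\Sigma-Z_1-Z_2\in[K/2,3K/2]$. These three conditions are independent, so $\mathbb P(\mathcal B)\ge cK\eta$.

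For $\mu\in\mathcal B$, let $i(\mu)$ be the arm at the left end of the largest gap. Obtain $\mu'$ by increasing its mean by $\eta$. That gap becomes the second largest, so the answer changes and $\mu$ can be recovered from $\mu'$. The map is an injective piecewise translation and therefore preserves volume.

If $\eta^2\,\mathbb E_\mu T_{i(\mu)}\le1$, Pinsker's inequality shows that the errors at $\mu$ and $\mu'$ sum to at least $\frac12$. Take $\eta=\min\{1/K,n^{-1/2}\}$ and integrate over $\mathcal B$. The average error is at least $\mathbb P(\mathcal B)/4$. $\blacksquare$

For a non-adaptive algorithm, at least half the arms have $\mathbb ET_i\le2n/K$. By symmetry, $i(\mu)$ is such an arm on at least half of $\mathcal B$. Taking $\eta=\min\{1/K,\sqrt{K/(2n)}\}$ proves the first claim of Proposition 1(b).

### D.3 Lower bound in Theorem 1

Fix $\eta\in(0,1/8)$, and put $U=[2\eta,1-2\eta]$ and $u=nL^2/K^3$. Let $F_K$ be the empirical distribution function of the means. By the Dvoretzky–Kiefer–Wolfowitz inequality, the event $\mathcal D=\{\sup_{x\in[0,1]}|F_K(x)-x|\le\eta\}$ fails with negligible probability.

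**Part (a).** Fix $t>0$ and take $\Delta=(L-t-1)/K$. By Lemma 3 and (3), $\int_U\mathrm{KL}(p_x)\,dx\to0$. Pinsker's inequality gives
$$\int_\Delta^1\mathbb P_x(|\widehat F-x|\le\eta)\,dx\le6\eta+o(1).$$

Suppose the output is correct, $\mathcal D$ holds, and $g_1\ge\Delta+1/K$. Then the set of $x$ for which $I_x$ contains no mean and $|\widehat F-x|\le\eta$ has measure at least $1/K$. Its expected measure is at most $(1-\Delta)^K(6\eta+o(1))$. By Markov's inequality and (S2), the success probability is at most
$$6\eta e^{t+1}+\exp(-e^{t-2})+o(1).$$
Let $\eta\to0$ and then $t\to\infty$.

**Part (b).** Lemma 4 gives the second term of the minimum. We may therefore assume that the first term is the smaller one. By (3) this forces $u=O(1)$.

Take $\Delta=(L+\log(1/\eta))/K$. Extend $\mathbb P$ by an independent point $x$, uniform on $U$, and let
$$\mathcal B=\{\text{all spacings are shorter than }\Delta,\ \ |\widehat F-x|>\eta\}.$$
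By (S1), $\mathbb P(\mathcal B)\ge1-6\eta$. Define a probability measure on $(x,\text{means},\text{transcript})$ by $d\mathbb Q=W_{p_x}\,d\mathbb P$. Since $L\Gamma(u)\to\infty$, Lemma 3 and (6) give
$$
\log\frac1{\mathbb Q(\mathcal B)}\le\frac{(1+o(1))\,L\Gamma(u)}{(1-4\eta)(1-6\eta)}.\tag8
$$

Under $\mathbb Q$ and given $x$, the transcript has its $\mathbb P_x$ law. The means still have the conditional densities $\rho_i$. Redraw each mean that lies in $I_x$ from $\rho_i$ conditioned to avoid $I_x$. The new means and the transcript then have joint law $\mathbb P_x$.

No mean outside $I_x$ has moved. So every new spacing, except the one containing $I_x$, lies inside an old spacing.

Let $\mathcal B_x$ be the event that $I_x$ contains no mean, every spacing not containing $I_x$ is shorter than $\Delta$, and $|\widehat F-x|>\eta$. The coupling shows that the average of $\mathbb P_x(\mathcal B_x)$ over $U$ is at least $\mathbb Q(\mathcal B)$. Also $\mathbb P(\mathcal B_x)=(1-\Delta)^K\mathbb P_x(\mathcal B_x)$, and $(1-\Delta)^K\ge\eta/(2K)$. Therefore
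$$
Y:=K\int_U\mathbf 1_{\mathcal B_x}\,dx\qquad\text{satisfies}\qquad\mathbb EY\ge\tfrac\eta4\,\mathbb Q(\mathcal B).
$$

If $Y>0$, exactly one spacing has length at least $\Delta$, and $Y/K$ is at most its excess over $\Delta$. So $\mathbb P(Y>t)\le e^{-t}$ by (S1). With $\alpha=\mathbb P(Y>0)$,
$$\mathbb EY\le\int_0^\infty\min\{\alpha,e^{-t}\}\,dt=\alpha\log(e/\alpha).$$
Thus $\log(1/\alpha)$ also obeys the bound in (8). In particular $\alpha\ge K^{-O(1)}$.

On $\mathcal B_x\cap\mathcal D$ with $x\in U$, there are means on both sides of $I_x$. So $I_x$ lies in the largest gap, and $|C_2|/K=F_K(x)\ne\widehat F$. The error probability is therefore at least $\alpha-\mathbb P(\mathcal D^c)\ge\alpha/2$. Let $\eta\to0$. $\blacksquare$

### D.4 Lower bound in Theorem 2

Suppose an algorithm with budget $n$ has error at most $\delta$ on $\mathcal P(\beta,\Delta)$. Put $\ell=\log(1/\delta)$.

**First term.** Take $p=p_{(1+\Delta)/2}$, whose gap is centered at $\frac12$. Write $\mu_i=\frac12+\epsilon_ia_i$, where $a_i\ge0$ and the signs $\epsilon_i$ are independent and fair. Let $\mathcal A=\{i:a_i\le\Delta\}$, $m=|\mathcal A|$ and $n'=\mathbb E\sum_{i\in\mathcal A}T_i$.

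Given all the $a_i$ and the transcript, the signs are independent, with log-odds $\lambda_i=2a_iT_i(X_i-\frac12)$. The conditional probability that the output assigns every arm in $\mathcal A$ according to its sign is at most
$$
\prod_{i\in\mathcal A}\big(1-\tfrac12e^{-|\lambda_i|}\big)\le\exp\Big(-\frac m2\,e^{-\sum_{i\in\mathcal A}|\lambda_i|/m}\Big).
$$

The conditional mean of $\epsilon_i\lambda_i$ is $\lambda_i\tanh(\lambda_i/2)\ge|\lambda_i|-1$. Wald's identity gives $\mathbb E\sum_{\mathcal A}\epsilon_i\lambda_i\le2\Delta^2n'$. Hence $\mathbb E\sum_{\mathcal A}|\lambda_i|\le2\Delta^2n'+2K\Delta$.

By the Chernoff and Markov inequalities, with probability at least $\frac12$ we have both $m\ge K\Delta/2$ and $\sum_{\mathcal A}|\lambda_i|/m\le16(\Delta n'/K+1)$. By (4), the output matches the signs with probability at least $1-2\delta$. It follows that
$$
\tfrac14K\Delta\,e^{-16(\Delta n'/K+1)}\le-\log(1-4\delta)\le5\delta .
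$$
For $B_0$ large this gives $n\ge n'\ge cK\Delta^{-1}\log(K\Delta/\delta)$. In particular $n\ge K$ when $\Delta_0$ is small.

A non-adaptive algorithm has $n'\le2\Delta n$. This proves the second claim of Proposition 1(b).

**A testing bound.** For each $x\in[\frac13,\frac23]$, let $\tilde p_x\in\mathcal P(\beta,\Delta)$ have gap $I_x$, and suppose its mass to the left of $x$ is within $\Delta$ of $x$. By (4) and Hoeffding's inequality, the event $|\widehat F-x|>1/20$ has probability at most $2\delta$ under $\mathbb P_{\tilde p_x}$. Under $\mathbb P$, with $x$ uniform and independent, it has probability at least $0.7$. So (6) gives
$$
\int_{1/3}^{2/3}\mathrm{KL}(\tilde p_x)\,dx\ge c\ell.\tag9
$$

**Second term.** Take $\tilde p_x=p_x$. Combine (9), Lemma 3 with $\eta=\frac18$, the bound (3), and $n\ge K$. This gives $c\ell\le\Delta^2\sqrt{Kn}+\Delta^3n$. Since $\ell\le K\Delta$,
$$n\ge c\min\Big\{\frac{\ell^2}{K\Delta^4},\frac\ell{\Delta^3}\Big\}=\frac{c\,\ell^2}{K\Delta^4}.$$

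**Third term.** Fix a smooth function $\chi$ supported in $[-1,1]$, with $0\le\chi\le1$ and $\int\chi=1$. Put $h=B_3\Delta^{1/(1+\beta)}$ and
$$\tilde p_x(y)=\big(1+\alpha\chi((y-x)/h)\big)\mathbf 1_{[0,1]\setminus I_x}(y),$$
where $\alpha\le2\Delta/h$ is chosen to make the total mass $1$. The $r$-th differences of the first factor at step $t$ are at most $C\alpha\min\{1,(t/h)^r\}$. This is at most $t^\beta$ when $B_3$ is large. For small $\Delta_0$ we have $h\le1/12$ and $\tilde p_x\in\mathcal P(\beta,\Delta)$, so (9) applies.

On $[0,1]$ write $\tilde p_x=1+g(\cdot-x)$, where $g=g_+-\mathbf 1_{[-\Delta,0]}$. Here $g_+\ge0$ has mass $\Delta$ and is supported in $[-h,h]$. For an arm with $T$ samples and posterior $\rho$, put $\zeta(x)=-\int g(t)\rho(x+t)\,dt$. We claim that
$$
\int_{1/3}^{2/3}\psi(\zeta(x))\,dx\le C\Delta^2hT.\tag{10}
$$

If $T=0$, then $\zeta=0$. Let $T\ge1$. On $[\frac14,\frac34]$ we have
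$$\rho\le C\sqrt T,\qquad\int(\rho')^2\le CT^{3/2}.$$
For $X\in[0,1]$ these follow from $q\ge\frac13$. For $X<0$ the density is decreasing, so $\rho(y)\le1/y$. With $\lambda=T(y-X)$ we then have $|\rho'(y)|=\lambda\rho(y)\le\lambda e^{-\lambda y/4}\rho(y/2)\le C$. The case $X>1$ is symmetric.

*Case $T\ge h^{-2}$.* Considering the two signs of $\zeta$ gives
$$\psi(\zeta(x))\le\psi(\rho(I_x))+\tfrac12\Big(\int g_+(t)\rho(x+t)\,dt\Big)^2.$$
By (7), (3) and Minkowski's inequality, the integral in (10) is at most $C(\Delta^2\sqrt T+\Delta^3T)\le C\Delta^2hT$.

*Case $T<h^{-2}$.* Here $\zeta\le C\Delta/h\le\frac12$, so $\psi(\zeta)\le\zeta^2$. Since $\int g=0$, we may replace $\rho(x+t)$ by $\rho(x+t)-\rho(x)$ in the definition of $\zeta$. Minkowski's inequality gives
$$\int_{1/3}^{2/3}\zeta^2\le(2\Delta h)^2\int_{1/4}^{3/4}(\rho')^2\le C\Delta^2h^2T^{3/2}\le C\Delta^2hT.$$

This proves (10). Summing over the arms and using (5) and (9) gives $c\ell\le\Delta^2hn$. Therefore $n\ge c\,\ell\,\Delta^{-2-1/(1+\beta)}$. $\blacksquare$
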